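# Spurious Attractors in Spectral Exterior Calculus Models of a Periodic Orbit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral exterior calculus (SEC) scheme of Das, Giannakis, Gu, and Slawinska fits a vector field on an embedded manifold and forecasts by integrating its kernel extension in data space. We study these forecasts when the true system is a periodic flow on a closed curve in $\mathbb R^d$, the Gaussian bandwidth $\epsilon$ is small, and there are enough samples and eigenfunctions for the kernel bias to be the leading error. Forecasts then drift across the curve, at rate $\epsilon^2$, along an explicit vector field. If the normal holonomy is trivial, this field has a symmetric linear part and an energy-conserving nonlinearity. For $d\ge3$ we prove that every such field occurs, up to a change of time scale and an arbitrarily small error, for systems arbitrarily $C^\infty$-close to uniform rotation on the unit circle. In $\mathbb R^4$ the learned model can approximate the Lorenz equations and have positive topological entropy. Forecasts started on the curve always stay near it for a time of order $\epsilon^{-2}\log(1/\epsilon)$. This is sharp: in suitable examples all of them are then trapped forever at distance greater than $1/4$, although the learned field converges in $C^1$.

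**Key words.** spectral exterior calculus, diffusion maps, out-of-sample extension, averaging, spurious attractors

## 1. Introduction

Suppose that the flow of a vector field $V$ on a manifold $\mathcal M$ is observed through an embedding $F\colon\mathcal M\to\mathbb R^d$. The data constrain a learned field $\hat V$ only on $Y=F(\mathcal M)$. A *forecast*, however, is a solution of

$$\dot y(t)=\hat V(y(t)),\qquad y(t)\in\mathbb R^d. \tag{1.1}$$

Since $Y$ is rarely invariant under $\hat V$, long forecasts depend on how the method extrapolates.

At the linear level this difficulty is well known. Reconstructed systems have spurious Lyapunov exponents, which were identified for local linear fits by Sauer, Tempkin, and Yorke [14]. Berry and Das [2] bounded the excess instability of the best possible extension, and noted that a given hypothesis space need not contain a good one. Some recent models add a corrector to hold forecasts near the data [12].

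The scheme of Das, Giannakis, Gu, and Slawinska [7] learns $V$ in a frame of intrinsic vector fields supplied by the SEC [3]. It computes the frame with diffusion maps [5] and extends the result to $\mathbb R^d$ by the Nyström formula [6]. Its authors prove $L^2$ convergence on $Y$ [7, Theorem 5.1] and a short-time orbit estimate for fields tangent to $Y$ [7, Proposition 5.6]. In experiments on the circle, they observe that the extension is nearly constant along rays, and suggest that this may help stabilize orbits. They also ask to what extent attractors and invariant measures can be recovered [7, sections 6.1 and 7].

### 1.1. Our approach

We examine these questions for a periodic flow on a closed curve, under the sampling and resolution conditions of Assumptions 2 and 3 below. In a tube around $Y$, the learned field converges in $C^1$ to the true field evaluated at the nearest point of $Y$. This limit conserves the distance to $Y$, so stability is decided by the next term. We compute that term. If parallel transport of normal vectors around the curve is the identity, one revolution changes the normal displacement $\xi\in\mathbb R^{d-1}$ by

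$$\xi\longmapsto \xi+\tfrac14\epsilon^2\,W(\xi)+O(\epsilon^4).$$

The *drift* $W$ depends only on the curvature and the speed (Theorem 4.1). Our main results concern the dynamics it can produce.

- **Possible drifts.** One has $W(\xi)=S\xi+\mathcal N(\xi)$, with $S$ symmetric, $\mathcal N=O(|\xi|^2)$, and $\xi\cdot\mathcal N=0$. For $d\ge3$ there is no other restriction, up to scaling and approximation, even near the round circle (Theorem 3.2). The Lorenz system is an example (Corollary 6.1).
- **Spurious attractors.** Any vector field pointing into a ball in $\mathbb R^n$ can be approximately reproduced in a trapping region at distance greater than $1/4$ from $Y$. For $d=n+3$, the region can capture every forecast started on $Y$. For $d=2n+5$, such a region exists for an open set of systems (Theorem 5.1).
- **A sharp horizon.** Forecasts from $Y$ need a time of order at least $\epsilon^{-2}\log(1/\epsilon)$ to move a fixed distance away (Proposition 5.2). The capturing examples attain this order.

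The Lorenz and capturing examples are trigonometric polynomials in arclength. With uniform sampling, the conclusions therefore hold at every sufficiently large *fixed* spectral resolution, as the sample size grows and the bandwidth decreases slowly enough. This is the order of limits used in [7, Theorem 5.1].

Several ingredients are borrowed. Expansions of Gaussian operators on the manifold appear in [5] and, to all orders, in [9]. Producing a net effect from small rapid oscillations is standard in control theory [10]. The passage to trigonometric polynomials follows Pressley and Segal [13]. Theorem 3.2 is similar in spirit to Tao's embedding of energy-conserving quadratic systems into the Euler equations [15].

### 1.2. Plan of the paper

Section 2 states the assumptions and the scheme. Section 3 defines the drift and determines its possible forms. Section 4 shows that it governs the data-driven model. Section 5 treats long forecasts, and section 6 the Lorenz example. Section 7 discusses the scope of the results. Two auxiliary proofs are in the appendices.

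## 2. Preliminaries and notation

**Assumption 1.** The manifold is $\mathcal M=\mathbb R/2\pi\mathbb Z$, the map $F\colon\mathcal M\to\mathbb R^d$ is a $C^\infty$ embedding with $|F'|=1$, and $V=v\,\partial_s$ with $v$ smooth and positive.

Write $T=F'$, $\vec V=vT$, and $m=d-1$. The round circle is $F_0(s)=(\cos s,\sin s,0,\dots,0)$.

We use a parallel normal frame [4], that is, isometries $E(s)\colon\mathbb R^m\to T(s)^\perp$ with

$$T'=E\kappa,\qquad E'=-T\kappa^\top,\qquad E(s+2\pi)=E(s)H. \tag{2.1}$$

Here $\kappa(s)\in\mathbb R^m$ is the curvature vector and $H\in SO(m)$ is the *holonomy*. For $F_0$ we have $H=I$ and take $\kappa=e_1$.

Fix $R$ smaller than the reach of $Y$, and let $B_R$ be the closed ball of radius $R$ in $\mathbb R^m$. Points of the $R$-tube around $Y$ are written $y=F(s)+E(s)\xi$ with $\xi\in B_R$, so that $|\xi|=\operatorname{dist}(y,Y)$. With $z=\kappa(s)\cdot\xi$ and $p=1-z>0$, we have

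$$\dot y=p\,\dot s\,T+E\dot\xi. \tag{2.2}$$

Any $R<1$ is allowed when $F$ is sufficiently $C^2$-close to $F_0$.

Next, we write the scheme of [7, section 4 and Appendix A] in operator form. Let $\mu_N$ be the empirical measure of the samples. Put $\tau=\epsilon^2/4$ and $k(y,s)=e^{-|y-F(s)|^2/4\tau}$, and define

$$\deg_r(s)=\int k(F(s),\cdot)\,d\mu_N,\qquad \deg_l(y)=\int\frac{k(y,\cdot)}{\deg_r}\,d\mu_N,$$

$$\mathcal Ef(y)=\frac1{\deg_l(y)}\int\frac{k(y,\cdot)f}{\deg_r}\,d\mu_N.$$

The diffusion operator is $Pf=(\mathcal Ef)\circ F$. It is self-adjoint for the measure $\hat\nu\propto((\deg_l\circ F)/\deg_r)\mu_N$, normalized to have mass $\sqrt{4\pi\tau}\operatorname{tr}P$.

Let $1=\Lambda_0>\Lambda_1\ge\cdots\ge0$ be its eigenvalues. The orthonormal eigenfunctions $\phi_j$ with $\Lambda_j>0$ are regarded as smooth functions on $\mathcal M$. Put $\Pi_Kf=\sum_{j<K}\langle\phi_j,f\rangle_{\hat\nu}\phi_j$ and $\hat\Delta=-\tau^{-1}\log P$.

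The scheme has integer parameters $J,L,L_1,L_2,L_D$ and a threshold $\eta>0$. Its $d$-coefficients are $d_{ijkl}=\langle\phi_i\phi_l,\Gamma(\phi_j,\phi_k)\rangle_{\hat\nu}$, where

$$\Gamma(f,g)=\tfrac12\Pi_{L_D}(f\hat\Delta g+g\hat\Delta f)-\tfrac12\hat\Delta\Pi_{L_D}(fg).$$

Collect the frame coefficients into functions $f_j=\sum_{i<L}b_{ij}\phi_i$ for $1\le j\le J$. The Gram operator and the right-hand side of the regression become

$$(Gf)_j=\Pi_L\sum_{l=1}^J\Gamma(\phi_j,\phi_l)f_l,\qquad h_j=\Pi_L\big(\Gamma(\phi_j,\Pi_{L_1}F)\cdot\Pi_{L_2}\vec V\big).$$

With $g_\eta(t)=t^{-1}\mathbf 1_{t>\eta}$, the learned field is given by

$$f=g_\eta(G)h,\qquad U=\Pi_{L_2}\sum_{j=1}^Jf_j\,\Gamma(\phi_j,\Pi_{L_1}F),\qquad \hat V=\mathcal EP^{-1}U. \tag{2.3}$$

Thus $\hat V\circ F=U$. The field $\hat V$ is denoted by $\vec V^{(\ell,\alpha)}$ in [7].

**Assumption 2.** There is a probability measure $\mu=\sigma\,ds$, with $\sigma$ smooth and positive, whose 1-Wasserstein distance from $\mu_N$ is at most $\epsilon^q$.

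For an equidistributed sequence this holds once $N$ is large. For a uniform grid, $N\ge\pi\epsilon^{-q}$ suffices.

**Assumption 3.** The even integer $J\ge2$, the threshold $\eta\in(0,1/\pi)$, and a constant $\Theta$ are fixed. Each $K\in\{L,L_1,L_2,L_D\}$ is at most $\Theta/\epsilon$, and one of the following holds:

- (a) Each $K$ is at least $\epsilon^{-\theta}$, for a fixed $\theta\in(0,1)$.
- (b) $F$ and $v$ are trigonometric polynomials, $\sigma$ is constant, and each $K$ is at least $L_*$.

A statement holds *for all small $\epsilon$* if it holds under these assumptions whenever $\epsilon<\epsilon_0$, for suitable constants $q$, $L_*$, and $\epsilon_0$. The constants $q$ and $L_*$ will depend only on $F,v,J,\theta$. The constant $\epsilon_0$ and all implicit constants may depend on all the fixed data.

## 3. The transverse drift

### 3.1. Definition and structure

Let $Q(z)=-\log(1-z)-z$, so that $Q'(z)=z/p=1/p-1$, and put $a=|\kappa|^2/3$. Define

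$$\psi(s,\xi)=p\,\partial_s\big(Q'(z)\kappa\big)+2(\log v)'z\kappa,$$

$$W(\xi)=\int_0^{2\pi}\psi(s,\xi)\,ds,\qquad b=\int_0^{2\pi}(2a\kappa'+3a'\kappa)\,ds.$$

We call $W$ the *drift*. The vector $b$ will measure the failure of $\hat V$ to be tangent to $Y$.

Let $\mathfrak X$ be the space of smooth vector fields on $B_R$ of the form

$$X(\xi)=S\xi+\mathcal N(\xi),\qquad S=S^\top,\quad\mathcal N(\xi)=O(|\xi|^2),\quad\xi\cdot\mathcal N(\xi)=0.$$

**Proposition 3.1.** *We have $W(0)=0$ and $\operatorname{div}W(0)=2\int_0^{2\pi}|F''|^2(\log v)'\,ds$. If $H=I$, then $W\in\mathfrak X$, with*

$$S=2\int_0^{2\pi}\kappa\kappa^\top(\log v)'\,ds,\qquad\mathcal N(\xi)=-\int_0^{2\pi}Q(\kappa\cdot\xi)\,\kappa'\,ds, \tag{3.1}$$

*and $b=-\frac23\nabla\operatorname{div}W(0)$.*

*Proof.* The product rule gives $p\,\partial_s(Q'(z)\kappa)=-\partial_s(\kappa\log p)-Q(z)\kappa'$. Hence

$$W=S\xi+\mathcal N-[\kappa\log p]_{s=0}^{2\pi}.$$

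At $\xi=0$ the last term has divergence $[|\kappa|^2]_0^{2\pi}=0$, which proves the first claim.

If $H=I$, then $\kappa$ is periodic. The last term vanishes, and $\xi\cdot\mathcal N=-\oint Q(z)\,dz=0$. Integration by parts gives

$$b=-\tfrac13\oint|\kappa|^2d\kappa,\qquad \nabla\operatorname{div}W(0)=-\oint\kappa\,(\kappa\cdot d\kappa)=\tfrac12\oint|\kappa|^2d\kappa.\qquad\blacksquare$$

On the round circle $\kappa$ is constant, so $W=0$ for every speed $v$. The drift therefore vanishes in the circle rotations tested in [7].

### 3.2. Realization of prescribed drifts

**Theorem 3.2.** *Let $d\ge3$, $R<1$, $X\in\mathfrak X$, $r\ge3$, and $\delta>0$. There are trigonometric polynomials $F,v$ satisfying Assumption 1, and a constant $c>0$, such that $H=I$, the reach of $Y$ exceeds $R$, and*

$$\|F-F_0\|_{C^r}+\|v-1\|_{C^r}<\delta,\qquad\|c^{-1}W-X\|_{C^r(B_R)}<\delta.$$

*Moreover, the image of $\kappa$ is not contained in an affine hyperplane.*

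We first construct a curve with no drift and sufficiently varied curvature. The desired drift is then produced by small oscillations along this curve.

**Lemma 3.3.** *Arbitrarily $C^r$-close to $F_0$ there is a unit-speed curve $F_1$ with $H=I$, $\mathcal N=0$, and the following property:*

(U) *A real-analytic function on an open ball containing the image of $\kappa$ vanishes identically if it vanishes on $\kappa((0,\pi))$.*

*Proof.* For $t>0$ let $\gamma_1(t)=e^{-1/t}$ and $\gamma_{i+1}(t)=e^{-1/\gamma_i(t)}$. Extend these functions by zero for $t\le0$.

Every nonzero analytic germ $g(x_1,\dots,x_i)$ at the origin satisfies $|g(\gamma_1,\dots,\gamma_i)|\ge\gamma_i^{\,j}$ for some $j$ and all small $t>0$. This follows by induction on $i$. Write $g=x_i^l(g_0+x_ig_1)$, where $g_0\not\equiv0$ does not depend on $x_i$, and note that $\gamma_i$ is eventually smaller than every power of $\gamma_{i-1}$.

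Solve the differential equations in (2.1) on $[0,\pi]$, with the initial data of $F_0$ and

$$\kappa(s)=e_1+\delta_1(\gamma_1,\dots,\gamma_m)(s-1).$$

Use a cutoff on $[2,3]$ to join the resulting arc back to $F_0$. Close it by the reflection $\mathsf M\colon y_2\mapsto-y_2$, dilate it to length $2\pi$, and parametrize by arclength. The resulting curve $F_1$ tends to $F_0$ in $C^r$ as $\delta_1\to0$. It satisfies (U), since dilation only multiplies $\kappa$ by a constant.

The normal spaces at $s=0$ and $s=\pi$ are fixed pointwise by $\mathsf M$. Hence $E(-s)=\mathsf ME(s)$, which gives $H=I$ and $\kappa(-s)=\kappa(s)$. The loop $\kappa$ retraces itself, so $\mathcal N=0$. $\blacksquare$

**Lemma 3.4.** *Suppose that (U) holds and $R\max|\kappa|<1$. The nonlinear part of any element of $\mathfrak X$ is a $C^r(B_R)$-limit of finite sums of fields $Q'(\kappa(s)\cdot\xi)\,\Omega\xi$, with $s\in(0,\pi)$ and $\Omega$ skew-symmetric.*

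*Proof.* The map $x\mapsto(\xi\mapsto Q'(x\cdot\xi))$ is real-analytic from $\{|x|<1/R\}$ to $C^r(B_R)$. By (U), a continuous functional that annihilates its values on $\kappa((0,\pi))$ annihilates all its values. It then annihilates the Taylor terms $(x\cdot\xi)^j$, $j\ge1$, and hence all polynomials vanishing at $0$. By the Hahn–Banach theorem, the closed span of the functions $Q'(\kappa(s)\cdot\xi)$ contains every smooth function vanishing at $0$.

It remains to write a given nonlinear part as $\mathcal N(\xi)=\Omega(\xi)\xi$, with $\Omega$ smooth, skew-symmetric, and zero at $0$. Take

$$\Omega(\xi)=\int_0^1t\,(D\mathcal N-D\mathcal N^\top)(t\xi)\,dt.$$

Differentiating $\xi\cdot\mathcal N=0$ gives $D\mathcal N(\xi)^\top\xi=-\mathcal N(\xi)$. Therefore $\Omega(\xi)\xi=\int_0^1\frac d{dt}\big(t\mathcal N(t\xi)\big)dt=\mathcal N(\xi)$. $\blacksquare$

The objects $E,\kappa,H,\mathcal N$ make sense for any loop $T\colon\mathcal M\to S^{d-1}$ near $F_0'$, once $E(0)$ is chosen as a smooth function of $T(0)$. Such a loop is the tangent of a closed curve with trivial holonomy exactly when

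$$\mathcal C(T):=\Big(\int_0^{2\pi}T\,ds,\ \log H\Big)\in\mathbb R^d\times\mathfrak{so}(m)$$

vanishes. Both $\mathcal C(T)$ and $\mathcal N\in C^r(B_R)$ depend smoothly on $T\in C^2$.

**Lemma 3.5.** *If $\mathcal C(T)=0$ and the image of $\kappa$ lies in no affine hyperplane, then the derivative of $\mathcal C$ at $T$ is onto.*

*Proof.* Consider a variation $\delta T=E\zeta$, with $\zeta$ smooth and supported in $(0,2\pi)$. Then $\delta E=-T\zeta^\top+EA$ with $A$ skew-symmetric and $A(0)=0$. Varying $E^\top E'=0$ gives $A'=\kappa\zeta^\top-\zeta\kappa^\top$. Thus

$$\delta\mathcal C=\Big(\int E\zeta\,ds,\ \int(\kappa\zeta^\top-\zeta\kappa^\top)\,ds\Big).$$

If this map is not onto, then $E^\top u+\Omega\kappa\equiv0$ for some nonzero pair $(u,\Omega)\in\mathbb R^d\times\mathfrak{so}(m)$. It follows that $(T\cdot u)'=-\kappa\cdot\Omega\kappa=0$. Since $\int T\,ds=0$, we get $T\cdot u=0$.

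Differentiating the relation now gives $\Omega\kappa'=0$. The vectors $\kappa'(s)$ span $\mathbb R^m$, so $\Omega=0$, and then $u=0$. This is a contradiction. $\blacksquare$

**Lemma 3.6.** *Let $d\ge3$. Consider a continuous family in $C^r(\mathcal M;S^{d-1})$, indexed by a compact set and uniformly close to $F_0'$. It can be approximated in $C^r$, uniformly in the index, by continuous families of trigonometric polynomials with values in $S^{d-1}$.*

*Proof.* See Appendix A. $\blacksquare$

**Proof of Theorem 3.2.** Write $X=S_X\xi+\mathcal N_X$. Take $F_1$ from Lemma 3.3, within $\delta/2$ of $F_0$ and with reach greater than $R$. Denote its tangent and curvature by $T_1$ and $\kappa_1$.

*Step 1: The nonlinear part.* Apply Lemma 3.4, and split each $\Omega$ into matrices of rank two. Move the points $s$ slightly so that they are distinct, and replace them by narrow bumps. We obtain smooth functions $\chi_i$ with disjoint supports in $(0,\pi)$, and vectors $\alpha_i,\beta_i\in\mathbb R^m$, such that

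$$\mathcal N_*(\xi)=\frac12\sum_i\Big(\int\chi_i^2\,Q'(\kappa_1\cdot\xi)\,ds\Big)(\alpha_i\beta_i^\top-\beta_i\alpha_i^\top)\xi$$

is within $\delta/2$ of $\mathcal N_X$ in $C^r$. For a large frequency $\omega$, put

$$\zeta=\sum_i\chi_i(s)(\alpha_i\cos\omega s+\beta_i\sin\omega s),\qquad\lambda=\omega^{-r-1},\qquad c=\lambda^2\omega.$$

Insert $\kappa=\kappa_1+\lambda\zeta$ into the formula (3.1) for $\mathcal N$, and expand in $\lambda$. The constant term vanishes by Lemma 3.3. The linear term is an oscillatory integral with smooth amplitude, so it is smaller than every power of $1/\omega$. What remains is

$$-\lambda^2\int Q'(\kappa_1\cdot\xi)(\zeta\cdot\xi)\,\zeta'\,ds+O(\lambda^2+\lambda^3\omega)=c\,\mathcal N_*+O(\lambda^2) \tag{3.2}$$

in $C^r(B_R)$. Since $\lambda^2=o(c)$, we may still modify the curve by $O(\lambda^2)$.

*Step 2: Closing the tangent loop.* The frame $\mathbf g=(T,E)$ solves $\mathbf g'=\mathbf g\,\mathsf A(\kappa)$, with $\mathsf A$ linear. Let $\mathbf g_1$ be the frame of $F_1$. The solution for $\kappa_1+\lambda\zeta$ with the same initial value is $\mathbf o(s)\mathbf g_1(s)$, where

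$$\mathbf o(s)=I+\lambda\int_0^s\mathbf g_1\mathsf A(\zeta)\mathbf g_1^{-1}\,ds'+O(\lambda^2).$$

For $s\ge\pi$ the rotation $\mathbf o$ is constant. It equals $I+O(\lambda^2)$, because the integral is again oscillatory. Exchanging the order of integration shows in the same way that $\int_0^{2\pi}\mathbf oT_1\,ds=O(\lambda^2)$.

Deform $\mathbf o$ back to $I$ on $(\pi,2\pi)$ with a fixed cutoff, and apply the result to $T_1$. This gives a smooth loop $T_\omega$. It tends to $T_1$ in $C^r$ and satisfies $\mathcal C(T_\omega)=O(\lambda^2)$. Its field $\mathcal N$ is still given by (3.2).

*Step 3: Exact closing by a trigonometric polynomial.* Property (U) shows that Lemma 3.5 applies at $T_1$. Hence there are smooth loops $A_u$ in $\mathfrak{so}(d)$, linear in $u\in\mathbb R^d\times\mathfrak{so}(m)$, such that $u\mapsto\mathcal C(e^{A_u}T_1)$ has derivative the identity at $0$. For a large constant $C_1$ and all large $\omega$,

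$$|\mathcal C(e^{A_u}T_\omega)-u|\le\tfrac12C_1\lambda^2\qquad\text{whenever }|u|\le C_1\lambda^2.$$

By Lemma 3.6, approximate this family within $\lambda^3$ in $C^r$ by a continuous family $\tilde T_u$ of trigonometric polynomials. Then $u\mapsto u-\mathcal C(\tilde T_u)$ maps the ball $|u|\le C_1\lambda^2$ into itself. Brouwer's theorem gives $u$ with $\mathcal C(\tilde T_u)=0$.

Set $F(s)=F_1(0)+\int_0^s\tilde T_u$. This is a unit-speed trigonometric polynomial with $H=I$. As $\omega\to\infty$, we have $F\to F_1$ in $C^r$ and $c^{-1}\mathcal N\to\mathcal N_*$ in $C^r(B_R)$.

*Step 4: The linear part.* The map $g\mapsto2\int\kappa_1\kappa_1^\top g'\,ds$ sends trigonometric polynomials onto the symmetric matrices. Otherwise some nonzero quadratic form would be constant along $\kappa_1$, contrary to (U). Choose $g$ with image $S_X$, and put $v=1+cg$. Then $c^{-1}S\to S_X$.

All the conclusions hold for large $\omega$. $\blacksquare$

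## 4. Asymptotics of the data-driven vector field

Let $\mathcal R$ be the first-return map of (1.1) to the normal disc at $s=0$, written in the coordinate $\xi$.

**Theorem 4.1.** *Under Assumptions 1–3, the following hold for all small $\epsilon$.*

*(i) With remainders measured in $C^2$ on the tube,*

$$\hat V=U(s)+\tau\,\partial_s\big(Q'(z)\vec V'(s)\big)+O(\tau^2), \tag{4.1}$$

$$U=\vec V+O(\tau),\qquad E^\top U=\tau^2v\,(2a\kappa'+3a'\kappa)+O(\tau^3). \tag{4.2}$$

*The remainder in (4.1) vanishes at $\xi=0$.*

*(ii) The map $\mathcal R$ is defined on $B_R$, its return times lie between two positive constants, and*

$$\mathcal R(\xi)=H\big(\xi+\tau W(\xi)+\tau^2b+\mathcal O(\xi)\big),\qquad\mathcal O(0)=O(\tau^3),\quad D\mathcal O=O(\tau^2). \tag{4.3}$$

Formula (4.1) explains the near constancy along rays seen in [7]. To prove the theorem, we show that every operation in (2.3) can be carried out on power series in $\tau$.

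Consider a family $f$ of smooth functions on $\mathcal M$, indexed by the admissible parameters. We call it *expandable* if there are fixed smooth functions $f_0,f_1,\dots$ such that, for every $r$ and $n$,

$$\Big\|f-\sum_{i<n}\tau^if_i\Big\|_{C^r}=O(\tau^n)$$

once $q$ and $L_*$ are large enough in terms of $r$ and $n$. Under Assumption 3(b), the $f_i$ are required to be trigonometric polynomials.

Expandable families form an algebra. A family that can be approximated to every order by expandable families is expandable. Theorem 4.1 needs only finitely many pairs $(r,n)$, so finite $q$ and $L_*$ will suffice.

### 4.1. Kernel expansions

**Lemma 4.2.** *Let $f$ be expandable.*

*(i) In $C^2$ on the tube, $\mathcal Ef=f+\tau\,\partial_s(f_0'/p)+O(\tau^2)$. The number $\int f\,d\hat\nu$ is expandable, with leading term $\int f_0\,ds$.*

*(ii) The family $Pf$ is expandable. Its series is obtained by applying a formal series $\mathsf P$ of differential operators, and*

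$$\tau^{-1}\log\mathsf P=\partial_s^2+\tau A_2+\tau^2\big(a\partial_s^4+2a'\partial_s^3+A_3\big)+O(\tau^3), \tag{4.4}$$

*where $A_2$ and $A_3$ have order at most two and annihilate constants.*

*(iii) Uniformly in $j$, we have $\Lambda_j=e^{-\tau\lceil j/2\rceil^2}+O(\tau)$.*

*Proof.* Cancel the factor $e^{-|\xi|^2/4\tau}$ from the numerator and denominator of $\mathcal E$. The remaining kernel is at most $1$, and its derivatives are bounded by powers of $1/\tau$. The denominators computed below are bounded below by powers of $\tau$. Replacing $\mu_N$ by $\mu$ thus changes the quantities in (i) and (ii) by $O(\epsilon^q\tau^{-c_r})$ in $C^r$, with $c_r$ depending only on $r$. We may therefore work with $\mu$.

The phase is

$$|y-F(s+u)|^2-|\xi|^2=pu^2+\tfrac13(\partial_sp)u^3+O(u^4).$$

Since $R$ is less than the reach, it is bounded below by a positive multiple of $u^2$ for $|u|\le\pi$. Laplace's method gives complete expansions, with all derivatives. In particular,

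$$\deg_r=\sqrt{4\pi\tau}\,\sigma\,(1+O(\tau)),\qquad\deg_l\circ F=1+O(\tau).$$

Consequently the weighted measure is $w\,ds$, with $w=1+O(\tau)$.

Under the probability measure that defines $\mathcal E$, the first two moments of $u$ are $-\tau\,\partial_sp/p^2$ and $2\tau/p$, up to $O(\tau^2)$. The higher moments are $O(\tau^2)$. This proves (i) and the existence of $\mathsf P$. If $\sigma$ is constant, the coefficients of $\mathsf P$ are polynomials in the derivatives of $F$. Thus $\mathsf P$ preserves trigonometric polynomials in case (b).

At $\xi=0$ the phase is $u^2-\frac1{12}|\kappa|^2u^4+O(u^5)$. Put $u=\sqrt{2\tau}\,x$. Relative to the standard Gaussian in $x$, the transition probability has formal density

$$1+\tau\big(\tfrac1{12}|\kappa|^2x^4+\text{const}\big)+\sum_{i\ge3}\tau^{i/2}\varrho_i(s,x),$$

where $\varrho_i$ is a polynomial in $x$ with the parity of $i$.

Write this density as $1+\sum_{j\ge1}c_j\mathrm{He}_j(x)$, using the monic Hermite polynomials. Gaussian integration by parts gives

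$$\mathsf P=\Big(1+\sum_{j\ge1}(2\tau)^{j/2}c_j\,\partial_s^j\Big)e^{\tau\partial_s^2}.$$

Here $c_j=O(\tau^{3/2})$ for odd $j$, $c_j=O(\tau)$ for even $j$, and $c_4=\tau|\kappa|^2/12+O(\tau^2)$. The first factor is therefore $1+\tau^2A_2+\tau^3C_3+O(\tau^4)$. The operator $A_2$ has order at most two, and $C_3=a\partial_s^4$ plus terms of lower order.

By the Baker–Campbell–Hausdorff formula, the coefficient of $\tau^3$ in $\log\mathsf P$ is $C_3+\frac12[A_2,\partial_s^2]$. Its fourth-order coefficient is again $a$. Since $w\log\mathsf P$ is formally symmetric, its third-order coefficient must be $2a'$. Together with $\mathsf P1=1$, this proves (4.4).

For (iii), the continuum operator is conjugate to the operator on $L^2(ds)$ with symmetric kernel $(4\pi\tau)^{-1/2}k(F(s),s')(1+O(\tau))$. For $|u|\le\pi$,

$$|k(F(s),s+u)-e^{-u^2/4\tau}|\le C\tau^{-1}u^4e^{-u^2/C\tau}.$$

By Schur's test, this operator is within $O(\tau)$ of $e^{\tau\partial_s^2}$.

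To treat $\mu_N$, pull its symmetrized kernel back by an optimal transport map from $\mu$ to $\mu_N$. This preserves the nonzero spectrum. The result differs from the continuum kernel by $O(\epsilon^{q/2}\tau^{-c})$ in Hilbert–Schmidt norm, with $c$ absolute. Weyl's eigenvalue inequality proves (iii). $\blacksquare$

### 4.2. Spectral truncation and regression

**Lemma 4.3.** *Let $f$ be expandable and $K\in\{L,L_1,L_2,L_D\}$. Then $\Pi_Kf$, $P^{-1}\Pi_Kf$, and $\hat\Delta\Pi_Kf$ are expandable. Their series are those of $f$, $\mathsf P^{-1}f$, and $-\tau^{-1}(\log\mathsf P)f$.*

*Moreover, $\operatorname{span}\{\phi_1,\dots,\phi_J\}$ has an expandable orthonormal basis with leading terms $\pi^{-1/2}\cos js$ and $\pi^{-1/2}\sin js$, for $1\le j\le J/2$.*

*Proof.* Differentiating the kernel shows that $P\colon L^2(\hat\nu)\to C^r$ has norm $O(\tau^{-c_r})$. By Lemma 4.2(iii) and $K\le\Theta/\epsilon$, the eigenvalue $\Lambda_{K-1}$ is bounded below by a positive constant. Hence

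$$\|\Pi_Kg\|_{C^r}=\|P(P^{-1}\Pi_Kg)\|_{C^r}\le C\tau^{-c_r}\|g\|_{\hat\nu}. \tag{4.5}$$

Let $D=(I-P)/\tau$. It preserves expandable families and acts on leading terms as $-\partial_s^2$. We first show that $\|(I-\Pi_K)f\|_{\hat\nu}=O(\tau^n)$ for any given $n$.

In case (a), the spectrum of $D$ on the range of $I-\Pi_K$ is bounded below by a multiple of $\epsilon^{-2\theta}$. The claim follows because $\|D^if\|_{\hat\nu}=O(1)$ for each $i$.

In case (b), the coefficients of $\tau^0,\dots,\tau^{n-1}$ in the series of $D^if$ have degree at most some $j_0$. This bound is independent of $i$, because $-\partial_s^2$ does not raise degrees. Let $A(t)=\prod_{j=0}^{j_0}(t-j^2)$. Each application of $A(D)$ removes the lowest remaining coefficient, so $A(D)^nf=O(\tau^n)$. For large $L_*$, Lemma 4.2(iii) gives $D\ge j_0^2+1$ on the range of $I-\Pi_K$. There $A(D)\ge1$, and the claim follows.

To pass to $C^r$, write $f=Pg+(I-P)^nf$, with $g=\sum_{i<n}(I-P)^if$ expandable. Then

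$$(I-\Pi_K)f=P(I-\Pi_K)g+(I-\Pi_K)(I-P)^nf=O(\tau^{n-c_r})\quad\text{in }C^r.$$

For $P^{-1}\Pi_Kf$ and $\hat\Delta\Pi_Kf$, expand $1/\Lambda$ and $\log\Lambda$ in powers of $1-\Lambda$. On $[\Lambda_{K-1},1]$ the remainders are $O((1-\Lambda)^n)$. Now use $(I-P)^nf=O(\tau^n)$ and (4.5).

It remains to treat the low eigenfunctions. By Lemma 4.2(iii), for large fixed $j_1$ and small $\epsilon$, the operator $D$ has at most $2j_1+1$ eigenvalues below $j_1^2+1$. The trigonometric functions of frequency $j\le j_1$ are almost orthogonal and satisfy $De=j^2e+O(\tau)$. They therefore account for all these eigenvalues. In particular, the $j$th eigenvalue of $D$ tends to $\lceil j/2\rceil^2$.

Take a contour that encloses $1,4,\dots,(J/2)^2$, with all other squares outside it. For $\zeta$ on the contour, the equation $(\zeta-D)u=e$ can be solved to any order in $\tau$ by repeatedly inverting $\zeta+\partial_s^2$. This inversion preserves trigonometric polynomials. The true resolvent is uniformly bounded on $L^2(\hat\nu)$ along the contour.

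Integrating over the contour, we approximate $(\Pi_{J+1}-\Pi_1)e$ to any order in $L^2(\hat\nu)$ by expandable families. Applying $\Pi_L$ and (4.5) gives the same approximation in $C^r$. For frequencies $1\le j\le J/2$ the leading term is $e$. The Gram–Schmidt process completes the proof. $\blacksquare$

The field (2.3) is unchanged by an orthogonal change of basis in $\operatorname{span}\{\phi_1,\dots,\phi_J\}$. From now on $\phi_1,\dots,\phi_J$ denotes the basis just constructed, and $\mathbf e$ the vector of its leading terms. Note that

$$|\mathbf e'|^2=C_J:=\pi^{-1}\sum_{j\le J/2}j^2>\eta,\qquad\mathbf e'\cdot\mathbf e''=0.$$

**Lemma 4.4.** *The solution $f=(f_1,\dots,f_J)$ in (2.3) is expandable, with leading term $v\,\mathbf e'/C_J$.*

*Proof.* By Lemma 4.3, $h$ and the matrix $\boldsymbol\Gamma=(\Gamma(\phi_j,\phi_l))$ are expandable. Their leading terms are $v\mathbf e'$ and $\mathbf e'\mathbf e'^\top$. The operator $G$ is self-adjoint and uniformly bounded, and it acts on series as multiplication by $\boldsymbol\Gamma$. Since $\boldsymbol\Gamma(\boldsymbol\Gamma-C_J)=O(\tau)$, we have $(G(G-C_J))^nh=O(\tau^n)$.

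The function $g_\eta$ is bounded, and it is smooth near $0$ and $C_J$. Hermite interpolation at these two points gives a polynomial $B$, independent of $\eta$, such that

$$|g_\eta(t)-B(t)|\le C|t(t-C_J)|^n$$

on a fixed interval containing the spectrum of $G$. Hence $\|f-B(G)h\|_{\hat\nu}=O(\tau^n)$, and (4.5) gives the corresponding bound in $C^r$. The family $B(G)h$ is expandable, with leading term $B(C_J)v\mathbf e'=v\mathbf e'/C_J$. $\blacksquare$

### 4.3. Proof of Theorem 4.1

By Lemmas 4.3 and 4.4, $U$ is expandable with leading term $vT$, and the projections in (2.3) do not affect its series. On series, $\Gamma$ acts as

$$\Gamma(\phi,g)=\tfrac12\big(\mathsf L(\phi g)-\phi\,\mathsf Lg-g\,\mathsf L\phi\big),\qquad\mathsf L=\tau^{-1}\log\mathsf P.$$

Take $g=F$. The terms of order at most two in (4.4) contribute multiples of $F'$, which are tangent to $Y$. Since $E^\top F''=\kappa$ and $E^\top F'''=\kappa'$, the other terms give

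$$E^\top\Gamma(\phi,F)=\tau^2\big(3a\phi''\kappa+\phi'(2a\kappa'+3a'\kappa)\big)+O(\tau^3).$$

Lemma 4.4 gives $\sum_jf_j\phi_j'=v+O(\tau)$ and $\sum_jf_j\phi_j''=O(\tau)$. This proves (4.2).

Apply Lemma 4.2(i) to $P^{-1}U$ and subtract the value at $\xi=0$. This gives (4.1).

For (ii), use (i) on a slightly larger tube. From $\vec V'=v'T+vE\kappa$ we get

$$E^\top\partial_s\big(Q'(z)\vec V'\big)=v\,\partial_s\big(Q'(z)\kappa\big)+2v'Q'(z)\kappa=v\psi/p.$$

By (2.2), $\dot s=v/p+O(\tau)$, and

$$\frac{d\xi}{ds}=\frac{p\,E^\top\hat V}{T\cdot\hat V}=\tau\psi(s,\xi)+\tau^2(2a\kappa'+3a'\kappa)+\mathcal O_1(s,\xi). \tag{4.6}$$

The remainder $\mathcal O_1$ is $O(\tau^2)$ in $C^2$, and it is $O(\tau^3)$ at $\xi=0$.

Integrate (4.6) and its variational equation over $[0,2\pi]$. Since $\psi(s,0)=0$, the solution starting at $0$ is $O(\tau^2)$ and ends at $\tau^2b+O(\tau^3)$. The derivative with respect to the initial point is $I+\tau DW+O(\tau^2)$. The identity $E(2\pi)=E(0)H$ supplies the factor $H$ in (4.3). $\blacksquare$

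## 5. Orbit reconstruction over long times

When $H=I$, formula (4.3) is a first-order numerical scheme for $\dot\xi=W(\xi)$, with step $\tau$. Our main result combines this fact with Theorem 3.2.

**Theorem 5.1.** *Let $n\ge0$, and let $X$ be a smooth vector field on the closed unit ball $\mathbb B^n$ that points strictly inward on the boundary. Fix $r\ge3$, $\delta>0$, and $R=3/4$.*

*In each setting below there are pairs $(F,v)$ satisfying Assumption 1, within $\delta$ of $(F_0,1)$ in $C^r$, with the following property. There are a compact set $\mathcal T\subset\{1/4<|\xi|<3/4\}$ with nonempty interior, a smooth surjection $Z\colon\mathcal T\to\mathbb B^n$, and $c>0$, such that for all small $\epsilon$,*

$$\mathcal R(\mathcal T)\subset\mathcal T,\qquad\Big\|\frac{Z\circ\mathcal R-Z}{c\,\tau}-X\circ Z\Big\|_{C^1(\mathcal T)}<\delta. \tag{5.1}$$

*(i) If $d=n+3$, there is such a pair of trigonometric polynomials for which, in addition, every forecast started on $Y$ has all its returns in $\mathcal T$ after time $C\epsilon^{-2}\log(1/\epsilon)$.*

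*(ii) If $d=2n+5$, such pairs fill a nonempty $C^r$-open subset of the pairs satisfying Assumption 1.*

Between returns, $|\xi|$ changes by $O(\tau)$. In case (i), the limiting empirical measures of every forecast from $Y$ are therefore supported at distance greater than $1/4$ from $Y$. This already happens in $\mathbb R^3$, where $n=0$.

### 5.1. Confinement and instability

We first record what holds for arbitrary curves.

**Proposition 5.2.** *Under Assumptions 1–3, the following hold for all small $\epsilon$.*

*(i) While a forecast remains in the tube, $|\xi(t)|+\tau\le(|\xi(0)|+\tau)e^{C\tau t}$. In particular, a forecast from $Y$ needs time at least $C^{-1}\epsilon^{-2}\log(1/\epsilon)$ to reach any fixed positive distance from $Y$.*

*(ii) If $\int_0^{2\pi}|F''|^2(\log v)'\,ds>0$, there is $r_0>0$, independent of $\epsilon$, such that Lebesgue-almost every forecast started in the $r_0$-tube leaves it.*

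*Proof.* Formula (4.6) gives $|\dot\xi|\le C\tau(|\xi|+\tau)$, and (i) follows from Gronwall's inequality.

In (ii), Proposition 3.1 and (4.3) give $\det D\mathcal R\ge1+\tau/C$ on a fixed ball $B_{r_0}$. The points whose iterates all stay in this ball form a compact set, which $\mathcal R$ maps injectively into itself. That set must have measure zero. $\blacksquare$

The integral in (ii) changes sign when the direction of motion is reversed. Whenever it is nonzero, the instability thus occurs for $V$ or for $-V$. This applies to plane curves as well.

### 5.2. Departure from the true orbit

**Lemma 5.3.** *Suppose that $H=I$, that $S$ has a simple positive eigenvalue $\lambda_+$ with unit eigenvector $e$, and that its other eigenvalues are negative. Suppose also that $e\cdot b>0$.*

*Let $\xi^*$ lie on the branch of the unstable manifold of $W$ that leaves $0$ in the direction $e$. Assume that the branch stays in the interior of $B_R$ up to $\xi^*$. Then every forecast from $Y$ has a return within $o(1)$ of $\xi^*$, at a time comparable to $\tau^{-1}\log(1/\tau)$. This is uniform in the starting point.*

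*Proof.* Let $\xi_j$ be the successive returns. By (4.6) and (4.3), $\xi_0=O(\tau^2)$ and

$$\xi_{j+1}=\xi_j+\tau\big(S\xi_j+\tau b+O(|\xi_j|^2+\tau^2)\big). \tag{5.2}$$

Write $\xi=xe+\xi^\perp$. Choose $C_0$ large and $r_1$ small so that, for small $\tau$, the terms in parentheses other than $S\xi_j$ have total size at most $\lambda_+x/2$ on

$$\mathcal K=\{|\xi^\perp|\le x,\ \ C_0\tau\le x\le r_1\}.$$

For bounded $j\tau$, the points $\xi_j/\tau$ converge to the solution of $\dot u=Su+b$ with $u(0)=0$. Its component along $e$ tends to $+\infty$, while the other components stay bounded. Hence $\xi_j$ enters $\mathcal K$ after $O(1/\tau)$ steps, with $x_j=O(\tau)$.

In $\mathcal K$, formula (5.2) gives

$$1+\tfrac12\tau\lambda_+\le\frac{x_{j+1}}{x_j}\le1+\tfrac32\tau\lambda_+,\qquad|\xi_{j+1}^\perp|\le|\xi_j^\perp|+\tfrac12\tau\lambda_+x_j\le x_{j+1}.$$

The sequence therefore stays in $\mathcal K$ until $x_j$ exceeds $r_1$. This happens at an index $j_1$ comparable to $\tau^{-1}\log(1/\tau)$.

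Consider any limit point of $\xi_{j_1}$ as $\epsilon\to0$. It has $x=r_1$. By convergence of the scheme (4.3) on bounded intervals, its backward $W$-orbit stays in the cone $|\xi^\perp|\le x\le r_1$ and tends to $0$. For small $r_1$, the unstable manifold theorem leaves only one such point. A further $O(1/\tau)$ steps along the branch complete the proof. $\blacksquare$

### 5.3. Proof of Theorem 5.1

*A trapping region.* Let $m=n+2$ and $S=\operatorname{diag}(1,-1,\dots,-1)$. Choose $\xi^\circ$ with positive coordinates, $|\xi^\circ|=1/2$, and $\xi^\circ\cdot S\xi^\circ=0$. For small $\rho>0$, use the coordinates

$$u_1=\log(2|\xi|),\qquad u_2=u_1+\frac{\xi\cdot S\xi}{|\xi|^2},\qquad Z=\rho^{-1}(\xi_i-\xi_i^\circ)_{i=3}^m$$

near $\xi^\circ$. The constraint $\xi\cdot\dot\xi=\xi\cdot S\xi$ then reads $\dot u_1=-u_1+u_2$. On $\mathcal T=\{|u|\le\rho,\ |Z|\le1\}$ we prescribe

$$\dot u_1=-u_1+u_2,\qquad\dot u_2=-u_2,\qquad\dot Z=X(Z). \tag{5.3}$$

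This field points strictly inward on every face of $\mathcal T$.

*A connection from the origin.* By Brouwer's theorem, $X$ has an interior zero $Z_0$. The solution $u=(-\rho e^{-t},0)$, $Z=Z_0$ of (5.3) enters $\mathcal T$ at $t=0$. At that point $\xi\cdot S\xi>0$, and $|\xi|$ takes its least value on $\mathcal T$.

The spherical cap $\{|\vartheta|=1,\ \vartheta\cdot S\vartheta>0,\ \vartheta_1>0\}$ is connected. We can therefore join the origin to the entry point by a smooth arc $\varrho\mapsto\varrho\,\vartheta(\varrho)$ with $\vartheta(\varrho)$ in this cap. Choose it so that $\vartheta=e_1$ for small $\varrho$, and so that its last piece coincides with the solution just described for $t$ slightly negative.

Along the arc prescribe the motion $\dot\varrho=\varrho\,\vartheta\cdot S\vartheta>0$. Near the origin prescribe the field $S\xi$. These prescriptions agree with each other and with (5.3), so a partition of unity extends them to a smooth field $X_1$ on $B_R$. Set

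$$\tilde X=X_1+\big(\xi\cdot S\xi-\xi\cdot X_1\big)\frac\xi{|\xi|^2}.$$

The correction vanishes near the origin, on the arc, and on $\mathcal T$. Thus $\tilde X\in\mathfrak X$, and its unstable branch in the direction $e_1$ enters the interior of $\mathcal T$.

*Proof of (i).* For a unit vector $e$, the field

$$\mathcal N_e(\xi)=|\xi|^2e-(e\cdot\xi)\xi \tag{5.4}$$

belongs to $\mathfrak X$ and has divergence $-(m-1)\,e\cdot\xi$. Apply Theorem 3.2 to $\tilde X+\delta'\mathcal N_{e_1}$, with $\delta'>0$ small and a tolerance much smaller than $\delta'$.

The resulting field $W/c$ still points strictly into $\mathcal T$, and its unstable branch still enters the interior of $\mathcal T$. Formula (4.3) then gives (5.1). By Proposition 3.1, $b$ has a positive component along the unstable eigenvector near $e_1$. Lemma 5.3 shows that every forecast from $Y$ enters $\mathcal T$ within the stated time.

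*Proof of (ii).* Identify $\mathbb R^{2n+4}$ with $\mathbb C^{n+2}$, and let $\boldsymbol\varrho(\zeta)=(|\zeta_1|,\dots,|\zeta_{n+2}|)$. The set $\mathcal T$ lies in the open positive orthant. Hence the field with components $\tilde X_i(\boldsymbol\varrho(\zeta))\,\zeta_i/|\zeta_i|$ is smooth near $\boldsymbol\varrho^{-1}(\mathcal T)$. Its scalar product with $\zeta$ is $\sum_iS_{ii}|\zeta_i|^2$. Joining it to the linear field $(S_{ii}\zeta_i)_i$ by a cutoff gives an element of $\mathfrak X$. Realize that element by Theorem 3.2.

By Lemma 3.5, an arbitrarily small deformation of the closed curve changes $H$ into a rotation of the $n+2$ coordinate planes through distinct angles in $(0,\pi)$. Every nearby holonomy has the same form after a small rotation of the frame $E$. In that frame $\boldsymbol\varrho\circ H=\boldsymbol\varrho$.

The drift depends continuously on $(F,v)\in C^3\times C^1$. On an open set of pairs, (4.3) therefore shows that $(\boldsymbol\varrho\circ\mathcal R-\boldsymbol\varrho)/(c\tau)$ is as close as we wish to $\tilde X\circ\boldsymbol\varrho$ in $C^1$. This gives (5.1) for the set $\boldsymbol\varrho^{-1}(\mathcal T)$ and the map $Z\circ\boldsymbol\varrho$. $\blacksquare$

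## 6. An example: the Lorenz system

Consider the equations of Lorenz [11],

$$\dot x_1=10(x_2-x_1),\qquad\dot x_2=28x_1-x_2-x_1x_3,\qquad\dot x_3=-\tfrac83x_3+x_1x_2.$$

Multiply $x_1$ by $\sqrt{28/10}$, and then rescale all three variables by a common factor. The system becomes

$$X_{\rm L}(\xi)=\begin{pmatrix}-10&\sqrt{280}&0\\ \sqrt{280}&-1&0\\0&0&-8/3\end{pmatrix}\xi+\gamma\,\xi_1\begin{pmatrix}0\\-\xi_3\\ \xi_2\end{pmatrix},$$

so $X_{\rm L}\in\mathfrak X$. Large sublevel sets of $28x_1^2+10x_2^2+10(x_3-56)^2$ are trapping ellipsoids containing the origin. Fix $R=3/4$, and choose $\gamma$ so that one of them lies in the interior of $B_R$.

We use one published fact: the Lorenz attractor contains a hyperbolic periodic orbit with a transverse homoclinic orbit. Tucker [16] proved that it is a geometric Lorenz attractor, and such attractors are nontrivial homoclinic classes [1].

**Corollary 6.1.** *For every $r\ge3$ and $\delta>0$, there are trigonometric polynomials $F\colon\mathcal M\to\mathbb R^4$ and $v$, satisfying Assumption 1 and within $\delta$ of $(F_0,1)$ in $C^r$, and a constant $c>0$, such that for all small $\epsilon$:*

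1. *$\|(\mathcal R-\mathrm{id})/(c\tau)-X_{\rm L}\|_{C^1(B_R)}<\delta$.*
2. *Every forecast from $Y$ stays in the tube forever. It reaches a fixed positive distance from $Y$ at a time comparable to $\epsilon^{-2}\log(1/\epsilon)$.*
3. *The learned flow has positive topological entropy on a compact forward-invariant subset of the tube.*

*Proof.* Let $e$ be an unstable unit eigenvector of $DX_{\rm L}(0)$. As in the proof of Theorem 5.1(i), apply Theorem 3.2 to $X_{\rm L}+\delta'\mathcal N_e$. Claim 1 follows from (4.3).

The ellipsoid remains trapping under a small perturbation. Since $\operatorname{div}X_{\rm L}$ is constant, the added term (5.4) gives $b$ a positive unstable component. Lemma 5.3 then proves claim 2.

Transverse homoclinic orbits persist under $C^1$-small perturbations, so $W$ has one. Appendix B deduces claim 3. $\blacksquare$

## 7. Discussion

For periodic flows on curves, under Assumptions 2 and 3, the $L^2$ convergence proved in [7] improves to $C^1$ convergence at rate $\epsilon^2$ in a whole tube. Forecasts from the curve stay near it for a time of order $\epsilon^{-2}\log(1/\epsilon)$. No general guarantee of this kind holds for longer times, and long-time averages of forecasts need not approximate the true invariant measure. The obstruction lies in the extension operator, so it survives arbitrarily large noiseless samples.

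The same analysis suggests a remedy. By Lemmas 4.2 and 4.3, the extended embedding $\hat F=\mathcal EP^{-1}\Pi_{L_1}F$ equals $F(s)+O(\tau|\xi|+\tau^2)$. Add $\beta(\hat F(y)-y)$ to $\hat V$, with $\beta>0$ fixed. The normal equation becomes $\dot\xi=-\beta\xi+O(\tau|\xi|+\tau^2)$, so every forecast in the tube is attracted to an $O(\epsilon^4)$-neighborhood of $Y$. This term plays the role of the corrector in [12].

Our results have several limits. They concern curves and the Gaussian kernel with the normalization of [7]. They do not cover regimes in which sampling or truncation error dominates. The capture and Lorenz examples use trivial holonomy, which is not generic; Theorem 5.1(ii) and Proposition 5.2(ii) are the statements of failure that hold on open sets. Finally, the constant $c$ tends to zero as the examples approach the round circle, so the spurious motion slows down while keeping its spatial size.

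## Appendix A. Proof of Lemma 3.6

We adapt the proof that polynomial loops are dense in a semisimple loop group [13, section 3.5].

Write the family as $T_u=e^{B_u}F_0'$, where $B_u(s)\in\mathfrak{so}(d)$ generates the shortest rotation from $F_0'(s)$ to $T_u(s)$. The map $u\mapsto B_u$ is continuous into $C^r$.

Let $K_{il}=e_ie_l^\top-e_le_i^\top$. For distinct indices $i,k,l$ and $j\in\mathbb Z$, consider

$$\Xi(s)=e^{jsK_{kl}}K_{ik}e^{-jsK_{kl}}=\cos(js)\,K_{ik}-\sin(js)\,K_{il}.$$

For every real $t$, the loop $e^{t\Xi}=e^{jsK_{kl}}e^{tK_{ik}}e^{-jsK_{kl}}$ is a trigonometric polynomial in $SO(d)$. Since $d\ge3$, the loops $\Xi$ span all trigonometric polynomials in $\mathfrak{so}(d)$.

Replace $B_u$ by a Fejér mean of high order. This is a finite sum $\sum_\iota t_\iota(u)\Xi_\iota$ with continuous coefficients, and it approximates $B_u$ in $C^r$ uniformly in $u$. The Lie product formula in the Banach algebra of $C^r$ matrix functions gives

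$$\Big(\prod_\iota e^{t_\iota(u)\Xi_\iota/n}\Big)^nF_0'\longrightarrow\exp\Big(\sum_\iota t_\iota(u)\Xi_\iota\Big)F_0'\qquad(n\to\infty),$$

uniformly in $u$. The left side is a continuous family of trigonometric polynomials with values in $S^{d-1}$. $\blacksquare$

## Appendix B. Proof of Corollary 6.1, claim 3

Parametrize forecasts by the slow time $t=\tau s/2\pi$. Since $\dot s$ is bounded above and below, this does not affect positivity of the entropy. By (4.3) and (4.6), $\xi(t)$ follows the flow of $W$ up to $O(\tau)$ on bounded intervals, for any initial value of $s$.

The Smale–Birkhoff horseshoe construction [8] provides flow-box coordinates $(x_0,x_1,x_2)$ with $W=\partial_{x_0}$, disjoint closed intervals $I_0,I_1\subset(-1,1)$, and boxes

$$\Sigma_i=[-\rho,\rho]\times I_i\times[-1,1].$$

It also provides a smooth positive transit time $t_*$ on the boxes. Flowing along $W$ for time $t_*(\xi)$ sends each $\Sigma_i$ into $\{x_0=0,\ |x_2|<1\}$. Of the two faces $x_1\in\partial I_i$, one is sent into $\{x_1<-1\}$ and the other into $\{x_1>1\}$.

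Let $\Psi$ be the continuous map on $\mathcal M\times(\Sigma_0\cup\Sigma_1)$ that runs the learned flow for slow time $t_*(\xi)$. For small $\epsilon$ it has the same properties, with $x_0=O(\tau)$ in place of $x_0=0$.

Consider a path in $\mathcal M\times\Sigma_i$ that joins the two faces. For each $i'\in\{0,1\}$, it has a subpath that $\Psi$ maps to such a path in $\mathcal M\times\Sigma_{i'}$. Taking nested subpaths shows that every binary sequence is the itinerary of some orbit of $\Psi$. The corresponding forecasts stay in a compact part of the tube.

Suppose that two of these forecasts remain within a small distance $\delta_0$ of each other. We claim that their successive stopping times differ by $O(\delta_0+\tau)$ and that their symbols agree. If this holds at one step, smoothness of $t_*$ shows that the next stopping times are close. At those times both orbits have $x_0=O(\tau)$. Since $W=\partial_{x_0}$, the time difference is again $O(\delta_0+\tau)$, with a constant independent of the step. The boxes are a positive distance apart, so the next symbols agree.

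The $2^n$ words of length $n$ thus give forecasts that are $\delta_0$-separated within slow time $O(n)$. The entropy is positive. $\blacksquare$
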